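# Sharp thresholds for unrestricted step sizes in a semi-implicit method for generalized mixed equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider solvable monotone generalized mixed equilibrium problems in real Hilbert spaces, with bifunction $F$ and inverse strongly monotone mapping $g$. A fraction $\theta$ of $g$ is placed inside the resolvent, and the rest is treated by a forward step. We determine exactly when this iteration converges weakly for every constant step size and every problem of a given class. If $F=0$ and $g$ is a gradient, the condition is $\theta\ge 2-\sqrt2$. If only one of these two properties is assumed, it is $\theta\ge 2/3$. If neither is assumed, it is $\theta=1$, and for $0<\theta<1$ we find the exact range of step sizes. In particular, the trapezoidal choice $\theta=1/2$ can diverge geometrically on a consistent split feasibility problem. At and above each threshold, an inertial viscosity version converges strongly.

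**Keywords:** equilibrium problem; $\theta$-method; unconditional stability; viscosity approximation; CQ-algorithm

**Mathematics Subject Classification:** 47H05, 47J25, 65K15

## 1. Introduction

Let $Q$ be a nonempty, closed and convex subset of a real Hilbert space $H$, and let $F:Q\times Q\to\mathbb R$, $\psi:Q\to\mathbb R$ and $g:H\to H$ be given. The generalized mixed equilibrium problem (GMEP) of Peng and Yao [1] asks for $\xi\in Q$ with
$$F(\xi,z)+\langle g\xi,z-\xi\rangle+\psi(z)-\psi(\xi)\ge0\quad\text{for all }z\in Q.\tag{1.1}$$
We denote its solution set by $\Gamma$. For $F=0$, it is a mixed variational inequality. If $g$ is also a gradient, it is a convex minimization problem.

Throughout, $F$ satisfies Assumption 1 below, $\psi$ is convex and lower semicontinuous, and $g$ is $\alpha$-inverse strongly monotone. Then $F$, $\psi$ and $Q$ define a maximal monotone operator $M$, and (1.1) reads $0\in M\xi+g\xi$. The forward-backward mapping $(I+rM)^{-1}(I-rg)$ treats $g$ explicitly and requires $r<2\alpha$. The proximal mapping $(I+r(M+g))^{-1}$ treats $g$ implicitly and allows every $r>0$; see [2].

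In 2024, Batra et al. [3] proposed an inertial viscosity method for a split GMEP. Their convergence proof uses the forward-backward mapping. However, the resolvent in their Lemma 2.13 already contains the $\alpha_1$-inverse strongly monotone mapping $g_1$, and their Examples 5.1 and 5.2 are computed with
$$(I+r(M+g_1))^{-1}(I-rg_1).\tag{1.2}$$
Here $g_1$ occurs on both sides, so the fixed points solve (1.1) with $g=2g_1$. These examples take $r=3\alpha_1$ and $r=10\alpha_1$, outside the usual range, and convergence is still observed.

This suggests a question: *how much of $g$ must be placed in the resolvent for the restriction on the step size to disappear?* For $r>0$ and $\theta\in(0,1]$, put
$$K_{r,\theta}=\big(I+r(M+\theta g)\big)^{-1}\big(I-r(1-\theta)g\big).\tag{1.3}$$
Then $\operatorname{Fix}(K_{r,\theta})=\Gamma$, and (1.2) is the case $\theta=1/2$, $g=2g_1$.

Earlier work points to the answer $1/2$. If $M=0$, then (1.3) is the $\theta$-method for $\dot x=-gx$. The substitution $z=x+r\theta gx$, which underlies Dahlquist's passage to one-leg methods [4], turns it into a proximal iteration with relaxation $1/\theta$. For $\theta>1/2$, this converges weakly for all $r$ by the theorem of Eckstein and Bertsekas [5]. For parabolic variational inequalities with a linear operator, schemes of this kind go back to Glowinski et al. [6].

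For nonlinear $g$ and general $M$, the results known to us restrict $r$ whenever $\theta<1$. Forward-backward theory, applied to $M+\theta g$ and $(1-\theta)g$, gives $r(1-\theta)<2\alpha$. The mapping (1.3) is also a warped resolvent in the sense of Bùi and Combettes [7]; see also Giselsson [8]. Their algorithms use monotone kernels, and the kernel $I-r(1-\theta)g$ is guaranteed to be monotone only for $r(1-\theta)\le\alpha$.

We show that, for nonlinear $g$, the answer is not $1/2$. It is given in Table 1.

**Table 1.** The orbits of $K_{r,\theta}$ converge weakly for all $r>0$ and all solvable problems of a class if and only if $\theta$ is at least the entry shown.

| | $g$ an affine gradient | $g$ a gradient | general $g$ |
|---|---|---|---|
| $F=0$ | $1/2$ | $2-\sqrt2$ | $2/3$ |
| general $F$ | $1/2$ | $2/3$ | $1$ |

**Remark 1.1.** Our contributions are the following.

1) We prove Table 1, including convergence at each threshold. The first column is essentially classical, and it covers the linear mappings used in [3]. To our knowledge, the other two columns are new.
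2) For general $F$ and $g$, we show that the exact range of step sizes is $r(1-\theta)^2\le2\alpha$. For (1.2), this means $r\le4\alpha_1$.
3) At and above the thresholds, an inertial viscosity version converges strongly for every constant $r$. We treat a single GMEP, without the further fixed point constraints of [3].

The weights in our energy estimates were found by the multiplier technique of Zames and Falb [9], which Lessard et al. [10] applied to optimization. Cycles, in particular regular polygons, were used as counterexamples for explicit methods by Goujaud et al. [11, 12]. The proofs below do not depend on these works.

Section 2 collects known facts, and Section 3 contains the main theorems. Section 4 applies them to split feasibility and compressed sensing. Section 5 gives the examples that prove sharpness.

## 2. Preliminaries

We write $N_Q$ for the normal cone, $P_Q$ for the metric projection, and $t_+=\max\{t,0\}$.

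**Definition 2.1.** A mapping $g:H\to H$ is called

1) *$\alpha$-inverse strongly monotone* ($\alpha$-ism), where $\alpha>0$, if $\langle gx-gy,x-y\rangle\ge\alpha\|gx-gy\|^2$ for all $x,y$;
2) a *gradient* if $g=\nabla f$ for a convex Fréchet differentiable $f:H\to\mathbb R$;
3) an *affine gradient* if, in addition, $f$ is quadratic.

An $\alpha$-ism mapping is $(1/\alpha)$-Lipschitz.

**Assumption 1.** For all $x,y,z\in Q$:

1) $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$;
2) $\limsup_{t\to0^+}F(tz+(1-t)x,y)\le F(x,y)$;
3) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.2.** [13] *Put $Mx=\emptyset$ for $x\notin Q$, and for $x\in Q$ put*
$$Mx=\{a\in H:F(x,z)+\psi(z)-\psi(x)\ge\langle a,z-x\rangle\text{ for all }z\in Q\}.$$
*Then $M$ is maximal monotone.*

This is the result of [13] for the bifunction $F(x,z)+\psi(z)-\psi(x)$, which also satisfies Assumption 1. It follows that $M+\theta g$ is maximal monotone, so (1.3) is single-valued and defined on $H$. Moreover, $\Gamma=(M+g)^{-1}0$ is closed and convex, and the graph of $M+g$ is sequentially weak-strong closed; see [2]. If $F=0$, then $M=\partial\phi$, where $\phi=\psi$ on $Q$ and $\phi=+\infty$ elsewhere.

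**Lemma 2.3.** [2, 14] *Let the gradient $g=\nabla f$ be $\alpha$-ism, and put $\Delta(x,y)=f(x)-f(y)-\langle gy,x-y\rangle$. Then*

1) $\Delta(x,y)\ge\frac\alpha2\|gx-gy\|^2$;
2) $\Delta(x,y)+\Delta(y,x)=\langle gx-gy,x-y\rangle$;
3) $\Delta(x,z)-\Delta(x,y)-\Delta(y,z)=\langle gy-gz,x-y\rangle$.

*The identities 2) and 3) hold for any convex function, with chosen subgradients in place of gradients.*

**Lemma 2.4.** (Opial; see [2]) *Let $\Gamma\ne\emptyset$. If $\lim\|x_n-p\|$ exists for each $p\in\Gamma$ and every weak sequential cluster point of $\{x_n\}$ lies in $\Gamma$, then $\{x_n\}$ converges weakly to a point of $\Gamma$.*

**Lemma 2.5.** [15] *Let $L_n\ge0$ and $L_{n+1}\le(1-\mu_n)L_n+\mu_n\delta_n+t_n$. Suppose that $\mu_n\in(0,1)$, $\sum\mu_n=+\infty$, $\limsup\delta_n\le0$ and $\sum|t_n|<+\infty$. Then $L_n\to0$.*

## 3. Main result

Fix $r>0$ and $\theta\in(0,1]$, and write
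$$\sigma=1-\theta,\qquad T=(I+r(M+\theta g))^{-1}.$$
As in [3, 16], let $h:H\to H$ be a $\nu$-contraction, let $A$ be a bounded linear operator with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, and let $\gamma>0$ satisfy $\mu:=\bar\gamma-\gamma\nu>0$. Then $G=A-\gamma h$ is Lipschitz and $\mu$-strongly monotone. If $\Gamma\ne\emptyset$, there is therefore a unique $\varrho\in\Gamma$ with
$$\langle G\varrho,z-\varrho\rangle\ge0\quad\text{for all }z\in\Gamma.\tag{3.1}$$

**Algorithm 3.1.** Take $x_0,x_1\in H$, numbers $\omega_n\in(0,1)$ with $\omega_n\to0$ and $\sum\omega_n=+\infty$, and numbers $\lambda_n\ge0$ with $\sum\lambda_n<+\infty$. For $n\ge1$, proceed as follows.

**Step 1:** Choose $\tau_n\ge0$ with $\tau_n\|x_n-x_{n-1}\|\le\lambda_n$, and put $w_n=x_n+\tau_n(x_n-x_{n-1})$.

**Step 2:** Compute $x_{n+1}=T(w_n-r\sigma gw_n-\omega_nGx_n)$.

**Theorem 3.2.** *Let $\Gamma\neq\emptyset$, and suppose that one of the following holds:*

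- (C1) $r(1-\theta)^2<2\alpha$;
- (C2) $\theta\ge1/2$ *and $g$ is an affine gradient;*
- (C3) $\theta\ge2/3$ *and $g$ is a gradient;*
- (C4) $\theta\ge2/3$ *and $F=0$;*
- (C5) $\theta\ge2-\sqrt2$, $F=0$ *and $g$ is a gradient.*

*Then:*

(a) *Every orbit $x_{n+1}=K_{r,\theta}x_n$ converges weakly to a point of $\Gamma$, and $\|x_{n+1}-x_n\|=o(n^{-1/2})$.*

(b) *The sequence generated by Algorithm 3.1 converges strongly to $\varrho$.*

*Proof.* Both sequences have the form
$$x_n=T(x_{n-1}-r\sigma gx_{n-1}-e_n),\qquad n\ge2,\tag{3.2}$$
with $e_n=0$ in part (a). Claims 1–5 give an energy inequality for arbitrary $e_n$. All estimates are meant for large $n$.

Fix $p\in\Gamma$. Replace $x_n$, $M$, $g$ and $\alpha$ by
$$x_n-p,\qquad r\big(M(\cdot+p)+gp\big),\qquad r\big(g(\cdot+p)-gp\big),\qquad \alpha/r.$$
We may thus assume in Claims 1–5 that $p=0$, $r=1$, $0\in M0$ and $g0=0$. If $g=\nabla f$, we normalize so that $f\ge f(0)=0$. If $F=0$, then $M=\partial\phi$ with $\phi\ge\phi(0)=0$. Since (C1) covers $\theta=1$, we assume $\sigma>0$ under (C2)–(C5).

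Put $g_n=gx_n$, $d_n=x_n-x_{n-1}$, $b_n=g_n-g_{n-1}$ and
$$m_n=\langle g_n,x_n\rangle\ge\alpha\|g_n\|^2,\qquad k_n=\langle b_n,d_n\rangle\ge\alpha\|b_n\|^2 .$$
By (3.2), there are $a_n\in Mx_n$ with
$$d_n+e_n+a_n+\theta g_n+\sigma g_{n-1}=0.\tag{3.3}$$
Subtracting two consecutive equations gives
$$(d_n-d_{n-1})+(e_n-e_{n-1})+(a_n-a_{n-1})+\theta b_n+\sigma b_{n-1}=0.\tag{3.4}$$
By monotonicity, $\langle a_n,x_n\rangle\ge0$ and $\langle a_n-a_{n-1},d_n\rangle\ge0$.

The letters $c,C$ denote positive constants that are independent of $n$ and may change from line to line. Let $\epsilon_n=\|e_n\|+\|e_{n-1}\|$. We write $u_n\preceq v_n$ if
$$u_n\le v_n+C\epsilon_n\big(\epsilon_n+\|d_n\|+\|d_{n-1}\|+\|d_{n-2}\|\big).$$
In part (a), this simply means $u_n\le v_n$. Put
$$X_n=\tfrac12\|x_n\|^2-\tfrac12\|x_{n-1}\|^2+\langle e_n,x_{n-1}\rangle .$$
Pairing (3.3) with $x_n$, we get
$$X_n+\tfrac12\|d_n\|^2+\langle a_n,x_n\rangle+\theta m_n+\sigma m_{n-1}+\sigma\langle g_{n-1},d_n\rangle\preceq0.\tag{3.5}$$
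In each case, we shall find numbers $Z_n\ge\|d_n\|^2$ and $U_n$ such that
$$X_n+U_n-U_{n-1}+cZ_n\preceq0,\qquad 0\le U_n\le C(Z_n+Z_{n-1}+Z_{n-2}+\epsilon_n^2).\tag{3.6}$$

**Claim 1:** (3.6) holds under (C1).

Let $\kappa=\sigma/\sqrt{2\alpha}<1$. Young's inequality gives
$$\sigma|\langle g_{n-1},d_n\rangle|\le\kappa\big(m_{n-1}+\tfrac12\|d_n\|^2\big).$$
Since $\sigma-\kappa\ge-\kappa\theta$, (3.5) yields
$$X_n+\tfrac{1-\kappa}2\|d_n\|^2+\theta m_n-\kappa\theta m_{n-1}\preceq0 .$$
Take $U_n=\kappa\theta m_n$ and $Z_n=\|d_n\|^2+\theta m_n$.

**Claim 2:** (3.6) holds under (C2) and under (C3).

Write $\Delta_{i,j}=\Delta(x_i,x_j)$ and $\Delta_n=\Delta_{n,n-1}$. We have $m_n\ge f(x_n)$ and
$$\langle g_{n-1},d_n\rangle=f(x_n)-f(x_{n-1})-\Delta_n,\qquad \Delta_n\le k_n\le\tfrac14\|d_n\|^2+\|b_n\|^2 .$$
Hence, whenever $g$ is a gradient, (3.5) implies
$$X_n+\tfrac14\|d_n\|^2+\langle a_n,x_n\rangle+f(x_n)\preceq\|b_n\|^2.\tag{3.7}$$

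Now pair (3.4) with $d_n$. By Lemma 2.3,
$$k_n=\Delta_n+\Delta_{n-1,n},\qquad \langle b_{n-1},d_n\rangle=\Delta_{n,n-2}-\Delta_n-\Delta_{n-1}.$$
With $W_n=\frac12\|d_n\|^2+\sigma\Delta_n$, we obtain
$$W_n-W_{n-1}+\tfrac12\|d_n-d_{n-1}\|^2+(\theta-2\sigma)\Delta_n+\theta\Delta_{n-1,n}+\sigma\Delta_{n,n-2}\preceq0 .$$
Under (C3), we have $\theta\ge2\sigma$ and $\Delta_{n-1,n}\ge\frac\alpha2\|b_n\|^2$. Therefore
$$W_n-W_{n-1}+c\|b_n\|^2\preceq0.\tag{3.8}$$

Under (C2), $g$ is linear and $\Delta$ is symmetric, so
$$(\theta-2\sigma)\Delta_n+\theta\Delta_{n-1,n}=2(\theta-\sigma)\Delta_n\ge0.$$
Also, $\|d_n-d_{n-1}\|\ge\alpha\|b_n-b_{n-1}\|$ and $\Delta_{n,n-2}\ge\frac\alpha2\|b_n+b_{n-1}\|^2$. The parallelogram law gives (3.8) again.

In both cases, $0\le W_n\le C\|d_n\|^2$. Adding a multiple of (3.8) to (3.7) proves (3.6), with $Z_n=\|d_n\|^2$ and $U_n$ a positive multiple of $W_n$.

**Claim 3:** (3.6) holds under (C4).

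Put
$$B_{i,j}=\phi(x_i)-\phi(x_j)-\langle a_j,x_i-x_j\rangle\ge0,\qquad B_n=B_{n-1,n},\qquad \eta=\theta-\sigma .$$
The condition $\theta\ge2/3$ means $\eta\ge\sigma$. We pair (3.4) with $u=\theta d_n+\sigma d_{n-1}$. By Lemma 2.3 and the monotonicity of $g$,
$$\begin{aligned}
\langle d_n-d_{n-1},u\rangle&=\tfrac12\|d_n\|^2-\tfrac12\|d_{n-1}\|^2+\tfrac\eta2\|d_n-d_{n-1}\|^2,\\
\langle a_n-a_{n-1},u\rangle&=\theta(B_n+B_{n,n-1})+\sigma(B_{n-2,n}-B_n-B_{n-1})\ge\sigma(B_n-B_{n-1}),\\
\langle\theta b_n+\sigma b_{n-1},u\rangle&=\theta\sigma\langle g_n-g_{n-2},x_n-x_{n-2}\rangle+\eta(\theta k_n-\sigma k_{n-1})\\
&\ge\eta\theta(k_n-k_{n-1})+\eta^2\alpha\|b_{n-1}\|^2 .
\end{aligned}$$
Set $W_n=\frac12\|d_n\|^2+\sigma B_n+\eta\theta k_n$ and $z_n=d_n-d_{n-1}+\sigma b_{n-1}$. Adding the three relations gives
$$W_n-W_{n-1}+c\|z_n\|^2\preceq0.\tag{3.9}$$

Next, pair (3.3) with $y=\theta x_n+\sigma x_{n-1}$. Since $\langle a_n,x_n\rangle\ge\phi(x_n)$, we have
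$$\langle a_n,y\rangle\ge\theta\phi(x_n)+\sigma\phi(x_{n-1})-\sigma B_n\ge-\sigma B_n .$$
Also, $\langle\theta g_n+\sigma g_{n-1},y\rangle=\theta m_n+\sigma m_{n-1}-\theta\sigma k_n$. Consequently,
$$X_n+\tfrac\eta2\|d_n\|^2\preceq\sigma(B_n+\theta k_n).$$
By (3.4),
$$B_n+\theta k_n\le\langle a_n-a_{n-1}+\theta b_n,d_n\rangle=-\langle z_n+e_n-e_{n-1},d_n\rangle.\tag{3.10}$$
Young's inequality now gives $X_n+\frac\eta4\|d_n\|^2\preceq\eta^{-1}\|z_n\|^2$. We add a multiple of (3.9) to this inequality. Since (3.10) also shows that
$$0\le W_n\le C(\|d_n\|^2+\|d_{n-1}\|^2+\epsilon_n^2),$$
we obtain (3.6), with $Z_n=\|d_n\|^2$ and $U_n$ a positive multiple of $W_n$.

**Claim 4:** (3.6) holds under (C5).

The condition $\theta\ge2-\sqrt2$ means $\theta\ge\sqrt2\,\sigma$. Put $\Phi_n=\phi(x_n)+f(x_n)\ge0$. For $j,n\ge2$,
$$\begin{aligned}
\phi(x_j)&\ge\phi(x_n)+\langle a_n,x_j-x_n\rangle,\\
f(x_j)&=f(x_n)+\langle g_n,x_j-x_n\rangle+\Delta_{j,n},\\
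f(x_j)&=f(x_n)+\langle g_{n-1},x_j-x_n\rangle+\Delta_{j,n-1}-\Delta_n .
\end{aligned}$$
Adding these with weights $1,\theta,\sigma$ and using (3.3), we get
$$\Phi_n-\Phi_j+\langle d_n+e_n,x_n-x_j\rangle-\sigma\Delta_n+\theta\Delta_{j,n}+\sigma\Delta_{j,n-1}\le0.\tag{3.11}$$
Apply (3.11) to the pairs $(n-1,n)$, $(n,n-2)$ and $(n,n-3)$ in place of $(n,j)$. Dropping some nonnegative terms gives
$$\begin{aligned}
\Phi_{n-1}-\Phi_n-\langle d_{n-1},d_n\rangle-\sigma\Delta_{n-1}+\theta\Delta_n&\preceq0,\\
\Phi_n-\Phi_{n-2}+\langle d_n,d_n+d_{n-1}\rangle-\sigma\Delta_n+\sigma\Delta_{n-2,n-1}&\preceq0,\\
\Phi_n-\Phi_{n-3}+\langle d_n,d_n+d_{n-1}+d_{n-2}\rangle-\sigma\Delta_n&\preceq0 .
\end{aligned}$$
We add these with weights $\ell,1,1$, where $\ell=2+2\sqrt2$. Note that $\ell+2=\sqrt2\,\ell$. With
$$q_n=\tfrac32\|d_n\|^2-\sqrt2\langle d_n,d_{n-1}\rangle+\tfrac12\|d_{n-1}\|^2,$$
the inner products add up to
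$$2\|d_n\|^2-2\sqrt2\langle d_n,d_{n-1}\rangle+\langle d_n,d_{n-2}\rangle=q_n-q_{n-1}+\tfrac12\|d_n-\sqrt2d_{n-1}+d_{n-2}\|^2 .$$
Hence the quantity
$$V_n=-2\sqrt2\,\Phi_n+2\Phi_{n-1}+\Phi_{n-2}+\ell\sigma\Delta_n+q_n$$
satisfies
$$V_n-V_{n-1}+\tfrac12\|d_n-\sqrt2d_{n-1}+d_{n-2}\|^2+\ell(\theta-\sqrt2\sigma)\Delta_n+\sigma\Delta_{n-2,n-1}\preceq0.\tag{3.12}$$
In particular, $V_n-V_{n-1}+\frac{\sigma\alpha}2\|b_{n-1}\|^2\preceq0$.

To bound $V_n$ from below, add (3.11) for $j=n-1$ and $j=n-2$ with weights $2\sqrt2-1$ and $1$. This gives
$$V_n\ge(3-2\sqrt2)\Phi_{n-1}+2\sigma\Delta_n+q_n+\langle d_n+e_n,2\sqrt2d_n+d_{n-1}\rangle .$$
The quadratic form
$$q_n+\langle d_n,2\sqrt2d_n+d_{n-1}\rangle-\tfrac12\|d_n\|^2=(1+2\sqrt2)\|d_n\|^2-(\sqrt2-1)\langle d_n,d_{n-1}\rangle+\tfrac12\|d_{n-1}\|^2$$
is positive definite, and $3-2\sqrt2>0$. So there is a constant $C_0$ with
$$V_n\ge\tfrac12\|d_n\|^2+2\sigma\Delta_n-C_0\|e_n\|^2.$$

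Define $W_n=V_n-\frac{\sigma\alpha}2\|b_n\|^2+C_0\|e_n\|^2$ and $Z_n=\|d_n\|^2+\Phi_n$. Then $W_n$ satisfies (3.8), and
$$\tfrac12\|d_n\|^2\le W_n\le C(Z_n+Z_{n-1}+Z_{n-2}+\epsilon_n^2).$$
In (3.7), we have $\langle a_n,x_n\rangle+f(x_n)\ge\Phi_n$. Adding a multiple of (3.8) to (3.7) therefore proves (3.6), with $U_n$ a positive multiple of $W_n$.

**Claim 5:** There are numbers $R_n\ge U_n+c\|d_n\|^2$ such that $L_n=\frac12\|x_n-p\|^2+R_n$ satisfies
$$L_{n+1}\le L_n-cR_n-\langle e_{n+1},x_n-p\rangle+C\|e_{n+1}\|^2.\tag{3.13}$$

Let $c_1$ be the constant $c$ in (3.6), and put
$$Y_n=Z_n+\tfrac12Z_{n-1}+\tfrac14Z_{n-2},\qquad E_n=\|e_n\|^2+\tfrac12\|e_{n-1}\|^2 .$$
Then $Y_n-\frac12Y_{n-1}\le Z_n$ and $E_n-\frac12E_{n-1}\le\|e_n\|^2$. By Young's inequality, the error allowed by $\preceq$ in (3.6) is at most $\frac{c_1}4Y_n+C_1E_n$ for some $C_1>0$. With $R_n=U_n+\frac{3c_1}4Y_n+3C_1E_n$, it follows that
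$$X_n+R_n\le R_{n-1}-\big(\tfrac{c_1}4Y_{n-1}+C_1E_{n-1}\big)+4C_1\|e_n\|^2 .$$
The upper bound for $U_{n-1}$ in (3.6) shows that the bracket is at least $cR_{n-1}$. This proves (3.13).

**Claim 6:** Part (a) holds.

In the original variables, (3.2) gives
$$-r^{-1}(d_n+e_n)+\sigma(gx_n-gx_{n-1})\in(M+g)x_n.\tag{3.14}$$
Thus, if $d_n\to0$ and $e_n\to0$ along a subsequence, all weak sequential cluster points of $x_n$ along that subsequence lie in $\Gamma$.

Let $e_n=0$. By (3.13), $L_n$ converges and $\sum R_n<+\infty$. Hence $\sum\|d_n\|^2<+\infty$, and $\lim\|x_n-p\|$ exists for every $p\in\Gamma$. Lemma 2.4 gives weak convergence.

Under (C2)–(C5), the sequence $W_n\ge\frac12\|d_n\|^2$ is eventually nonincreasing. It is summable because $W_n\le CR_n$. Under (C1), put $W_n=\frac12\|d_n\|^2+\theta k_n$ in the normalized variables. This sequence is summable too. Pairing (3.4) with $d_n$ and using
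$$\sigma|\langle b_{n-1},d_n-d_{n-1}\rangle|\le k_{n-1}+\tfrac12\|d_n-d_{n-1}\|^2$$
shows that it is nonincreasing. In every case, $W_n=o(1/n)$, which gives the rate.

**Claim 7:** Part (b) holds.

Here
$$e_{n+1}=\omega_nGx_n+s_n,\qquad s_n=x_n-w_n+r\sigma(gw_n-gx_n),$$
and $\sum\|s_n\|<+\infty$. Take $p=\varrho$ in (3.13). Since $G$ is strongly monotone and Lipschitz,
$$\begin{aligned}
-\langle e_{n+1},x_n-\varrho\rangle&\le-\mu\omega_n\|x_n-\varrho\|^2-\omega_n\langle G\varrho,x_n-\varrho\rangle+\|s_n\|(1+L_n),\\
C\|e_{n+1}\|^2&\le C'\omega_n^2(1+\|x_n-\varrho\|^2)+2C\|s_n\|^2 .
\end{aligned}$$
For large $n$, we have $C'\omega_n\le\mu/2$ and $\mu\omega_n<\min\{1,c/2\}$. Hence
$$L_{n+1}\le(1-\mu\omega_n)L_n-\tfrac c2R_n+\omega_n\beta_n+t_n(1+L_n),\tag{3.15}$$
where $\beta_n=C'\omega_n-\langle G\varrho,x_n-\varrho\rangle$ and $t_n=\|s_n\|+2C\|s_n\|^2$.

By Young's inequality, there is $N\ge1$ with $\beta_n\le\frac\mu2(L_n+N)$. Therefore
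$$\max\{L_{n+1},N\}\le(1+2t_n)\max\{L_n,N\}.$$
Since $\sum t_n<+\infty$, the sequences $L_n$, $x_n$ and $\beta_n$ are bounded, and $e_n\to0$.

Put $\delta_n=\beta_n-cR_n/(2\omega_n)$, and suppose that $\delta_n\ge\delta>0$ along a subsequence. Along it, $R_n\le2\omega_n\beta_n/c\to0$, so $d_n\to0$. By (3.14) and (3.1), $\limsup\beta_n\le0$ along this subsequence. This contradicts $\beta_n\ge\delta_n\ge\delta$. Thus $\limsup\delta_n\le0$, and Lemma 2.5 applied to (3.15) gives $L_n\to0$. Therefore $x_n\to\varrho$. □

**Theorem 3.3.** *Let $\theta\in(0,1]$.*

(a) *Fix $r,\alpha>0$. All orbits of $K_{r,\theta}$ converge weakly, for every solvable GMEP with $\alpha$-ism $g$, if and only if $r(1-\theta)^2\le2\alpha$.*

(b) *Suppose that $\theta$ is smaller than the bound in one of (C2)–(C5). Then there are a solvable finite-dimensional GMEP with the structure stated in that condition and an $r>0$ for which some orbit of $K_{r,\theta}$ does not converge.*

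*Consequently, Table 1 holds.*

*Proof.* Examples 5.1–5.3 prove (b) and the necessity in (a). By Theorem 3.2, only the case $r\sigma^2=2\alpha$ remains. We use the same normalization, with $e_n=0$. Since $m_{n-1}\ge\frac{\sigma^2}2\|g_{n-1}\|^2$, (3.5) gives
$$\tfrac12\|x_n\|^2+\theta m_n+\tfrac12\|d_n+\sigma g_{n-1}\|^2\le\tfrac12\|x_{n-1}\|^2+\theta m_{n-1}.$$
So $\frac12\|x_n\|^2+\theta m_n$ converges, $\{x_n\}$ is bounded, and $d_n+\sigma g_{n-1}\to0$. By (3.3),
$$0\le\theta m_n\le-\langle d_n+\sigma g_{n-1},x_n\rangle\to0 .$$
Hence $g_n\to0$, $d_n\to0$, and $\|x_n\|$ converges. As $p\in\Gamma$ was arbitrary, (3.14) and Lemma 2.4 finish the proof. □

**Corollary 3.4.** *Let $g_1$ be $\alpha_1$-ism, and suppose that $M+2g_1$ has a zero. The orbits of (1.2) converge weakly to such a zero if $r\le4\alpha_1$, and the constant $4$ is optimal. If $g_1$ is an affine gradient, they converge weakly for every $r>0$. This last statement fails for general gradients, even when $F=\psi=0$.*

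*Proof.* Take $\theta=1/2$, $g=2g_1$ and $\alpha=\alpha_1/2$ in Theorems 3.2 and 3.3 and in Example 5.3. □

## 4. Application to split feasibility and compressed sensing

Let $D:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $Q_i\subset H_i$ be nonempty, closed and convex. The split feasibility problem (SFP) asks for $x\in Q_1$ with $Dx\in Q_2$. Byrne's CQ-algorithm [17] makes a gradient step of length $\delta<2/\|D\|^2$ and then projects onto $Q_1$. We replace the projection by a proximal step with parameter $t>0$:
$$\begin{cases}
y_n=x_n-\delta D^*(I-P_{Q_2})Dx_n,\\[2pt]
x_{n+1}=\operatorname*{argmin}_{x\in Q_1}\big\{\|x-y_n\|^2+t\operatorname{dist}^2(Dx,Q_2)\big\}.
\end{cases}\tag{4.1}$$

**Corollary 4.1.** *Fix $\delta,t>0$. The iteration (4.1) converges weakly to a solution, for every consistent SFP and every starting point, if and only if $\delta\le t/\sqrt2$.*

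*Proof.* Take $Q=Q_1$, $F=\psi=0$ and $g=\nabla f$, where $f(x)=\frac12\operatorname{dist}^2(Dx,Q_2)$. The mapping $g=D^*(I-P_{Q_2})D$ is inverse strongly monotone, and (4.1) is $K_{r,\theta}$ with $r=\delta+t$ and $\theta=t/r$. Condition (C5) becomes $\delta\le t/\sqrt2$. If it fails, use Example 5.3 with $D$ replaced by $D/\sqrt r$. □

In the compressed sensing model of [3], $Q_1$ is an $\ell_1$-ball in $\mathbb R^N$ and $Q_2=\{y\}$. Then $f$ is quadratic, and it has a minimizer on $Q_1$ even for noisy data. By (C2), the iteration (4.1) converges to a LASSO solution whenever $\delta\le t$, for every sensing matrix.

These are statements about stability. The second line of (4.1) is in general more expensive than a projection.

## 5. Examples

We identify $\mathbb R^2$ with $\mathbb C$, so that $\langle x,y\rangle=\operatorname{Re}(x\bar y)$. A monotone linear operator $M$ arises from $Q=H$, $\psi=0$ and $F(x,z)=\langle Mx,z-x\rangle$. The choice $F=\psi=0$ gives $M=N_Q$. For $r=1$, a sequence is an orbit exactly when
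$$-\big(x_n-x_{n-1}+\theta gx_n+\sigma gx_{n-1}\big)\in Mx_n\quad\text{for all }n\ge1.\tag{5.1}$$

**Example 5.1** (Linear problems). Suppose that $r\sigma^2>2\alpha$. For $0<u<1/\alpha$, choose $v\in\mathbb R$ with $\alpha(u^2+v^2)=u$. On $\mathbb C$, put $gx=(u+iv)x$ and $Mx=-i\theta vx$. Then $g$ is $\alpha$-ism, $0\in\Gamma$, and $K_{r,\theta}$ is multiplication by
$$\frac{1-r\sigma(u+iv)}{1+r\theta u}.$$
We have
$$|1-r\sigma(u+iv)|^2-(1+r\theta u)^2=ru\big(r\sigma^2/\alpha-2-r\theta^2u\big).$$
This is positive for small $u$, and then all nonzero orbits are unbounded.

If $\theta<1/2$, take instead $H=\mathbb R$, $M=0$ and $gx=x$. The multiplier $(1-r\sigma)/(1+r\theta)$ is less than $-1$ for large $r$. This excludes $\theta<1/2$ in each of (C2)–(C5).

**Example 5.2** (Triangles). Let $1/2\le\theta<2/3$, $r=1$ and $\zeta=e^{2\pi i/3}$. Write
$$z=\theta+\sigma\bar\zeta=|z|e^{-i\vartheta}.$$
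Since $\cot\vartheta=(2\theta-\sigma)/(\sqrt3\sigma)$, we have $\pi/6<\vartheta\le\pi/3$. Choose $\varphi$ with $\pi/2-\vartheta<\varphi<\pi/3$. Then
$$\cos(\varphi+\vartheta)<0,\qquad \cos(\varphi\pm2\pi/3)<\tfrac12<\cos\varphi.\tag{5.2}$$
By (5.1), the periodic sequence $x_n=\zeta^n$ is an orbit provided that, for some $u,v\in\mathbb C$,
$$g\zeta^n=u\zeta^n,\qquad v\zeta^n\in M\zeta^n,\qquad 1-\bar\zeta+v+zu=0.\tag{5.3}$$

*Sharpness of (C3).* Put $u=se^{-i\varphi}$ with $s>0$, and define $v$ by (5.3). For large $s$,
$$\operatorname{Re}v=-\tfrac32-s|z|\cos(\varphi+\vartheta)>0,$$
so $Mx=vx$ is monotone. Let $g$ be the gradient of
$$f(x)=\frac{s}{2\cos\varphi-1}\sum_{j=0}^2\big(\langle x,e^{-i\varphi}\zeta^j\rangle-\tfrac12\big)_+^2 .$$
This function is convex with Lipschitz gradient, so $g$ is inverse strongly monotone by the Baillon–Haddad theorem [2]. By (5.2), exactly one term is active at $\zeta^n$, and $g\zeta^n=u\zeta^n$. Also, $0\in\Gamma$.

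*Sharpness of (C4).* Let $Q$ be the triangle with vertices $1,\zeta,\bar\zeta$, and let $M=N_Q$. Put $v=se^{i\varphi}$. By (5.2), $v\zeta^n\in N_Q(\zeta^n)$. Define $u$ by (5.3). Then
$$\operatorname{Re}u=-\operatorname{Re}\frac{1-\bar\zeta}{z}-\frac{s}{|z|}\cos(\varphi+\vartheta)>0$$
for large $s$. Hence $gx=ux$ is inverse strongly monotone, and again $0\in\Gamma$.

**Example 5.3** (An octagon). The square in (3.12) vanishes along a regular octagon. We perturb the octagon so that its vertices become linearly independent.

Let $0<\theta<2-\sqrt2$ and $r=1$. Since $\theta<\sqrt2\,\sigma$, there is $s$ with
$$s\sigma>1,\qquad s(\theta-\sigma)<\sqrt2-1.\tag{5.4}$$
Indices are taken modulo $8$, and $[\,\cdot\,]$ equals $1$ if the enclosed statement holds and $0$ otherwise. For $0<\varepsilon<s$ and $\beta\ge0$, choose a basis $v_0,\dots,v_7$ of $\mathbb R^8$ with the positive definite Gram matrix
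$$\langle v_j,v_k\rangle=\cos\frac{(j-k)\pi}4+\varepsilon[j=k]+\beta .$$
Let $v_j^*$ be the dual basis. Define
$$(Dx)_j=\varepsilon^{-1/2}\langle\varepsilon v_j^*-sv_{j+1}^*,x\rangle,\qquad Q_2=(-\infty,0]^8,$$
and let $g$ be the gradient of
$$f(x)=\tfrac12\operatorname{dist}^2(Dx,Q_2)=\tfrac12\sum_j\big((Dx)_j\big)_+^2.$$
Then $g$ is positively homogeneous and $gv_n=\varepsilon v_n^*-sv_{n+1}^*$. The point $\bar v=\frac18\sum_jv_j$ satisfies $D\bar v\in Q_2$.

For $\rho\ge1$, consider $x_n=\rho^nv_n$. The left side of (5.1) is $-\rho^nu_n$, where
$$u_n=v_n-\rho^{-1}v_{n-1}+\theta gv_n+\sigma\rho^{-1}gv_{n-1}.$$
Direct calculation gives $\langle u_n,v_{n+k}\rangle=\beta(1-\rho^{-1})+p_k$, where
$$p_k=\cos\frac{k\pi}4-\frac1\rho\cos\frac{(k+1)\pi}4+\Big(\varepsilon(1+\theta)-\frac{s\sigma}\rho\Big)[k=0]-s\theta[k=1]-\frac{\varepsilon\theta}\rho[k=7].$$
These numbers do not depend on $\beta$. Put $w=1/\sqrt2$. As $(\varepsilon,\rho)\to(0,1)$,
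$$(p_0,\dots,p_7)\to(1-w-s\sigma,\ w-s\theta,\ w,\ 1-w,\ w-1,\ -w,\ -w,\ w-1).$$
By (5.4), the first entry is negative and strictly smaller than all the others. So, for small $\varepsilon>0$ and all $\rho\ge1$ close to $1$,
$$p_0<0,\qquad p_0<p_k\quad(1\le k\le7).\tag{5.5}$$

*A cycle.* Take $\rho=1$ and $\beta=0$, and let $Q_1$ be the simplex with vertices $v_j$. By (5.5), $\langle u_n,v_j-v_n\rangle\ge0$ for all $j$, that is, $-u_n\in N_{Q_1}(v_n)$. Thus, for $M=N_{Q_1}$, the iteration runs periodically through the eight vertices.

*Geometric divergence.* Take $\rho>1$ and $\beta=-p_0/(1-\rho^{-1})>0$, and let $Q_1$ be the convex cone generated by the $v_j$. Then $\langle u_n,v_n\rangle=0$ and $\langle u_n,v_j\rangle\ge0$ for all $j$. Hence $-\rho^nu_n\in N_{Q_1}(x_n)$, and $x_n=\rho^nv_n$ is an unbounded orbit.

In both cases $\bar v\in Q_1$, so the SFP is consistent. This proves that (C5) is sharp. For the trapezoidal choice $\theta=1/2$, one may take $s=3$, $\varepsilon=1/10$ and $\rho=21/20$. Then $p_0\approx-0.952$, while $\min_{k\ne0}p_k=p_1\approx-0.793$.

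## 6. Conclusions

We determined how much of an inverse strongly monotone mapping must be treated implicitly for the resolvent iteration of a solvable GMEP to converge weakly with every constant step size. The classical value $1/2$ rises to $2-\sqrt2$ for constrained convex minimization. It becomes $2/3$ when only one of the assumptions "$F=0$" and "$g$ is a gradient" is kept, and $1$ when both are dropped.

Two questions remain open. We have not determined the exact range of step sizes below the thresholds in the structured classes. We also do not know the least dimension in which the value $2-\sqrt2$ is needed.
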